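# Robust Temporal Smoothness with Few Samples per Task and Nearly Half Outlier Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal multi-task learning lets time points share their samples, and outlier tasks can exploit this sharing. We ask how few samples per task suffice when such outliers are present. Consider $m$ linear regression tasks in dimension $d$, with independent isotropic sub-Gaussian designs. Starting from zero, the coefficients undergo $r$ entrywise changes, at arbitrary times and of arbitrary sizes. The responses of $c$ tasks are arbitrary.

For any fixed small $\eta>0$ and any integer $\kappa\ge1$, we give a deterministic polynomial-time algorithm that uses $\kappa\cdot\mathrm{polylog}(dm)$ samples per task and recovers all but $(2+O(\eta))(c+r/\kappa)$ tasks. Its total error on the recovered tasks is at most a polylogarithmic multiple of a given bound on the noise. The exponent of the logarithm depends on $\eta$ and is large.

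For noiseless data, we also determine when the latest task can be recovered from the past in the worst case. The required sample size is, up to a polylogarithmic factor, the largest average rate of change over a recent window, with the number of changes capped at $d$. The threshold for the fraction of outliers in those windows is exactly $1/2$.

## Introduction

In many applications a prediction problem recurs at a sequence of time points, and each time point is treated as a task. Temporal smoothness asks neighbouring tasks to have similar coefficients, and is usually imposed by a Laplacian or fused Lasso penalty (J. Zhou et al. 2011, 2012). M. Zhou et al. (2023) observed that one outlier task can spoil such a model. Their Robust Temporal Smoothness (RoTS) methods, LRoTS and FRoTS, write the coefficient matrix as $W=P+R$, where $P$ is smooth in time and $R$ has few nonzero columns.

Their analysis assumes that every task has a positive definite Gram matrix, so the number $n$ of samples per task is at least $d$. Each task can then be solved alone. Sharing is indispensable when $n\ll d$, and this case is left open. *If only a few coefficients change per time step, do a few samples per step suffice, even when a constant fraction of the tasks are outliers?*

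Earlier work addresses the two halves of this question separately. Robust multi-task learning treats outlier tasks under a common centre, clusters, shared features or low rank (Chen, Zhou, and Ye 2011; Gong, Ye, and Zhang 2012; Duan and Wang 2023; Kim 2026). Tian, Li, and Avella Medina (2026) use filtering to remove a dimension factor from the contamination error. These results do not use a time order. Chen et al. (2022) treat a Gaussian state-space model whose corrupted times are random.

Dynamic compressed sensing recovers sequences with sparse increments (Ba et al. 2012; Kazemipour et al. 2016; Vaswani and Zhan 2016). These guarantees require enough samples at *each* step to recover that step's change, including the initial vector, and they do not cover corrupted steps. The general isometry bound for block diagonal designs (Eftekhari et al. 2015) loses a factor as large as $m$ for bases localized in time.

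The combined problem has a difficulty of its own. After a burst of changes or a run of outliers, far more than $n$ coefficients are unknown. They must be learned from many later tasks, which keep changing and include further outliers. Moreover, a flexible temporal model can fit an outlier exactly and push the residual onto clean tasks. A large residual is therefore no evidence that a task is an outlier.

We use different evidence: *the failure to improve a fit*. If a set of tasks is mostly clean, one convex program lowers the residual bound on a fixed fraction of it. If this fails, almost half of the set is bad, and we can afford to delete all of it. Repeated success produces accurate estimates, perhaps of outliers too. Accurate estimates can be compared in pairs, and incompatible pairs are deleted. We call the method ***D**eletion based **RoTS*** (DRoTS).

Charging deleted clean data to deleted outliers is the principle of filtering (Diakonikolas et al. 2016), and deleting conflicting pairs goes back to majority voting (Boyer and Moore 1991). Kelner et al. (2023) alternate error reduction with the removal of rows and columns in matrix completion. The new ingredient here is the improvement test and its use at all time scales at once.

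For independent isotropic sub-Gaussian designs, and outliers that affect the responses only, our contributions are as follows.

- DRoTS recovers all but $(2+O(\eta))(c+r/\kappa)$ tasks from $\kappa\cdot\mathrm{polylog}(dm)$ samples per task. The sample size does not depend on the sizes of the changes or corruptions, which may be chosen with knowledge of the designs (Theorem 2 and Corollary 1).
- For fixed coefficients and Gaussian noise of level $\sigma$, one further step gives error $\sigma(\sqrt{(r+m)/(mn)}+c/m)$, up to logarithms, on all but $2c+O(\eta m)$ tasks (Theorem 3).
- For noiseless recovery of the latest task, we give necessary and sufficient worst-case conditions. They match up to logarithms in the sample size, and have the same threshold $1/2$ for the outlier fraction (Theorem 4).

To our knowledge, these are the first polynomial-time guarantees for this model with polylogarithmically many samples per task and a constant fraction of arbitrarily placed outlier tasks.

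**Notations:** Let $\mathbb N_m=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. For a sequence $h=(h_t)$ and $U\subseteq\mathbb N_m$, let $\|h\|_U^2=\sum_{t\in U}\|h_t\|^2$. We omit $U$ when it is $\mathbb N_m$. The map $H_s$ keeps the $s$ largest entries of a vector in absolute value. All proofs are in the Appendix.

## The Proposed Framework

Task $t$ has a design $X_t\in\mathbb R^{d\times n}$, with one sample per column, and responses $y_t\in\mathbb R^n$. Put $A_t=X_t^\top/\sqrt n$, $z_t=y_t/\sqrt n$ and $Ah=(A_th_t)_t$.

### Temporal Smoothness on a Subset

We ask for smoothness on an unknown subset of tasks, and ask nothing of the other responses.

**Definition 1.** Let $\kappa\ge1$ be an integer and $\nu>0$. A set $S\subseteq\mathbb N_m$ with vectors $(w_t)_{t\in S}$ is a *$(\kappa,\nu)$-explanation* of the data if
$$
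\|w_t-w_u\|_0\le\kappa|t-u|,\quad \|w_t\|_0\le\kappa m\quad(t,u\in S),\qquad \|z-Aw\|_S\le\nu. \tag{1}
$$

The second condition is automatic when $d\le\kappa m$, so the vectors may be dense.

In the RoTS model, the temporal part $P=[p_1,\dots,p_m]$ generates the responses of all tasks but $c$ outliers. With $p_0=0$, we write
$$
s_t=\|p_t-p_{t-1}\|_0,\qquad r=\sum_{t=1}^m s_t .
$$
However unevenly the changes are spread, removing the outliers and at most $r/\kappa$ further tasks gives the first condition in (1) (Lemma 7).

### A Multiscale Norm

Let $M$ be the least power of two with $M\ge m$, and let $L=1+\log_2M$. Place the tasks, in order, at $m$ of the positions $1,\dots,M$, so that each pair $\{1,2\},\{3,4\},\dots$ holds at least one task.

Each dyadic interval of positions that holds a task defines a *block* $I$. We write $|I|$ for its number of tasks and $\ell(I)$ for the length of the interval, so $\ell(I)/2\le|I|\le\ell(I)$. The blocks form a tree with $L$ levels, and $I^+$ denotes the parent of $I$. Let $\rho(t,u)$ be the length of the lowest block containing $t$ and $u$. Then $|t-u|\le\rho(t,u)$.

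Put $k=5\kappa$. An *envelope* of $h\in\mathbb R^{d\times m}$ is a vector $g\in\mathbb R^m$ such that, for all $t,u$,
$$
\|h_t\|\le g_t,\qquad \|h_t\|_1\le\sqrt{kM}\,g_t,\qquad \|h_t-h_u\|_1\le\sqrt{k\rho(t,u)}\,(g_t+g_u). \tag{2}
$$
Define $\|h\|_\star$ as the least value of $\|g\|$ over all envelopes. This is a norm, modelled on the metric Sobolev norms of Hajłasz (1996). Like the fused Lasso, it measures differences in $\ell_1$. Unlike the fused Lasso, it compares all pairs of times, and lets the difference grow as the square root of their distance.

## Optimization Algorithm

The input consists of the data, $\kappa$, $\nu$ and $\eta\in(0,1/8]$. Set
$$
\begin{gathered}
\gamma=\frac\eta L,\qquad \lambda=\frac{\eta}{64L^3},\qquad q=\sqrt{1-\eta^2},\qquad K=\Big\lceil\eta^{-2}\ln\frac{64}\lambda\Big\rceil,\\
\vartheta=\frac{\eta^4}{50},\qquad \chi=\vartheta\lambda(q\eta)^K,\qquad \varepsilon=\frac{\chi\sqrt\eta}{2^{K+1}L}.
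\end{gathered}\tag{3}
$$

DRoTS maintains a set $T$ of surviving tasks, an estimate $\hat p$ and an error budget $E$. It starts from
$$T=\mathbb N_m,\qquad \hat p=0,\qquad E=4(\|z\|+\nu)^2.$$
While $\chi\sqrt E\ge2\nu$, it makes a *pass*, which consists of a refinement followed by a merge.

If either step deletes tasks, they leave $T$ permanently, and a new pass begins with the same $\hat p$ and $E$. A completed pass replaces $\hat p$ and divides $E$ by $4$. The output is $(\hat p,T)$.

### Computing the Refinement

Let $B_i=2^iL\sqrt{E/\eta}$ and initialize $v=\hat p$. For each level $a\in\{2^j:j\in\mathbb Z\}$, form the pending set
$$U^a=\{t\in T:\ a/2<\|z_t-A_t\hat p_t\|\le a\}.$$
While some level has $a^2|U^a|\ge\lambda^2E$, run the following *descent* from $U_0=U^a$ and $v^{(0)}=\hat p$, with $a_i=q^ia$.

For $i=0,\dots,K-1$:

1. Solve the convex program
$$\min_{\|\Delta\|_\star\le B_i}\ \|z-A(v^{(i)}+\Delta)\|_{U_i}\tag{4}$$
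to additive accuracy $\vartheta a_i\sqrt{|U_i|}$, and put $v^{(i+1)}=v^{(i)}+\Delta$.
2. Put $U_{i+1}=\{t\in U_i:\|z_t-A_tv^{(i+1)}_t\|\le a_{i+1}\}$.
3. If $|U_{i+1}|<\eta^2|U_i|$, **delete** $U_i$.

If nothing was deleted, set $v_t=v_t^{(K)}$ for $t\in U_K$ and remove $U_K$ from $U^a$. We call $U_K$ a *finished group*.

### Merging the Estimates

For $t,u\in T$, let $D(t,u)$ be the Euclidean distance from $v_t-v_u$ to the set of $\kappa\rho(t,u)$-sparse vectors. Match the tasks greedily, always taking a pair of unmatched tasks with the largest $D$. Let the resulting values be $D_1\ge D_2\ge\cdots$.

If $iD_i^2>2\lambda E/\eta$ for some $i$, **delete** the first $i$ pairs.

Otherwise, put $\omega_t=D_i$ for both tasks of pair $i$, and $\omega_t=0$ for an unmatched task. In each block $I$ that meets $T$, choose $t_I\in T\cap I$ with the least $\omega$. The new estimate is
$$
\hat p_t=\sum_{I\ni t}\theta_I,\qquad \theta_I=H_{2\kappa\ell(I)}\big(v_{t_I}-v_{t_{I^+}}\big).\tag{5}
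$$
At the root the subtracted vector is zero. For blocks that miss $T$ we put $\theta_I=0$.

**Theorem 1.** *On every input, DRoTS makes $O(m+\log(2+\|z\|/\nu))$ passes. Each pass solves at most $mK$ second-order cone programs of size polynomial in $n,d,m$. The permitted error in each program is at least $\varepsilon$ times its radius.*

Throughout, polynomial time refers to arithmetic operations, with (4) solved by a standard ellipsoid or interior-point method.

## Theoretical Analysis

### Basic Assumption

**Assumption 1.** *The columns of all the $X_t$ are independent. Each column $x$ satisfies $\mathbb E xx^\top=I_d$ and $\|\langle x,u\rangle\|_{\psi_2}\le\psi$ for every unit vector $u$.*

The assumption also applies to the designs of outlier tasks. We write $C_\psi$ for sufficiently large constants that depend only on $\psi$. With a sufficiently large absolute constant $c_0$, let
$$
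\Gamma=\Gamma(m)=(L/\eta)^{c_0\eta^{-2}\ln(1/\eta)} .
$$
For fixed $\eta$, this is polylogarithmic in $m$. Below, $\delta\in(0,1)$.

### Theoretical Analysis for DRoTS

Our main result holds for every explanation of the data at once.

**Theorem 2.** *Suppose Assumption 1 holds and*
$$n\ge C_\psi\,\Gamma\,\kappa\,\ln(2dm/\delta).\tag{6}$$
*With probability at least $1-\delta$ over the designs, the following holds for all responses, all $\nu>0$ and every $(\kappa,\nu)$-explanation $(S,w)$. DRoTS runs in time polynomial in $n,d,m$ and $\log(2+\|z\|/\nu)$, and there is a set $\mathcal C\subseteq S\cap T$ with*
$$
(m-|\mathcal C|)+|T\setminus\mathcal C|\le\frac{2(m-|S|)}{1-4\eta},\qquad \|\hat p-w\|_{\mathcal C}\le\Gamma\nu .\tag{7}
$$

For noiseless data, $\nu$ is just a precision parameter. More precision costs time but no additional samples.

**Corollary 1.** *On the same event, suppose that $P$ has $r$ changes, and that $\sum_t\|z_t-A_tp_t\|^2\le\nu^2$ when $c$ outlier tasks are omitted from the sum. Then $\|\hat p-p\|_{\mathcal C}\le\Gamma\nu$ for a set $\mathcal C$ of non-outlier tasks with*
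$$m-|\mathcal C|\le\frac{2}{1-4\eta}\Big(c+\frac r\kappa\Big).$$

Taking $\kappa$ as large as (6) permits, we lose $(2+O(\eta))c+\mathrm{polylog}(dm)\,r/n$ tasks, without knowing $r$ or $c$. A term of order $r/n$ cannot be avoided when $n<d$. Adding an $(n+1)$-sparse null vector of $A_t$ to $p_t$ costs at most $2(n+1)$ changes and leaves the data unchanged.

When the noise is random, the error can be brought below the noise level.

**Theorem 3.** *Suppose every task has $3n$ samples satisfying Assumption 1, and $y_t=X_t^\top w_t+\xi_t$. The noise entries are independent $N(0,\sigma^2)$ variables, independent of the designs, and $\sigma>0$ is known. Let $W=P+R$ be fixed, where $P$ has $r$ changes and $R$ has $c$ nonzero columns. Suppose we are given an integer $\kappa\ge\max\{1,r/(\eta m)\}$ satisfying (6).*

*Then a polynomial-time estimator satisfies, with probability at least $1-4\delta$,*
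$$
\|\hat w_t-w_t\|\le C_\psi\Gamma^2\sigma\left(\sqrt{\frac{\kappa\ln(2dm/\delta)}{n}}+\frac cm\right)
$$
*for all but $2c/(1-4\eta)+8\eta m$ tasks.*

For $r\ge m$ and the least admissible $\kappa$, the first term is $\sigma\sqrt{r/(mn)}$ up to logarithms. This is the parametric rate for $r$ parameters and $mn$ samples.

These results do not say which tasks are lost. We now fix a task, the latest one, and define its *load* by
$$
\kappa^*=\max_{1\le N\le m}\ \frac{\min\{d,\ s_{m-N+1}+\dots+s_m\}}{N}.
$$

**Theorem 4.** *Suppose that $y_t=X_t^\top p_t$ for every non-outlier task.*

*(a) Let Assumption 1 hold and let $n\ge C_\psi\Gamma(d)\,\eta^{-1}\kappa\ln(2d/\delta)$. With probability at least $1-\delta$ over the designs, the following holds for all $P$ and all outlier responses. Suppose that $\kappa^*\le\kappa$ and that, for every $N$, at most $(1/2-4\eta)N$ of the last $N$ tasks are outliers. Then $p_m$ can be computed to any accuracy $\alpha>0$ in time polynomial in $n$, $d$ and $\log(2+\|z\|/\alpha)$.*

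*(b) Fix any designs and any numbers $s_t$ with $\kappa^*>n$. Even without outliers, every estimator of $p_m$ has infinite worst-case error over the sequences with at most $s_t$ changes at each time $t$.*

*(c) Fix any designs with $n<\min\{d,m\}$. If $N/2$ outliers are allowed among the last $N$ tasks for every $N$, then every estimator of $p_m$ has infinite worst-case error over the sequences with $\kappa^*\le1$.*

Thus a burst of $b$ changes is paid for by about $b/n$ later tasks, up to logarithms. This remains true while further changes arrive at a comparable rate and almost half of those tasks are outliers. The sample size in (a) does not depend on the length of the history.

## Comparison with LRoTS and FRoTS

The two methods of M. Zhou et al. (2023) minimize
$$
\frac1m\|z-A(P+R)\|^2+\lambda_1\Omega(P)+\lambda_2\sum_t\|r_t\|,
$$
where $r_t$ is column $t$ of $R$. LRoTS takes $\Omega(P)=\sum_t\|p_{t+1}-p_t\|^2$, and FRoTS takes $\Omega(P)=\sum_t\|p_{t+1}-p_t\|_1$. A simple example shows that no analysis of these programs could give Theorem 2. A similar square-root effect is known for total variation minimization (Cai and Xu 2015).

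**Proposition 1.** *Let $m=d$ and $n\le d/8$. Let the designs be standard Gaussian, and let $w_t=e_t$ be the $t$-th basis vector, with no noise and no outliers. With probability $1-O(d^2e^{-c_1d})$, for an absolute $c_1>0$, the following holds for all $\lambda_1,\lambda_2>0$ and all minimizers. The number of tasks with $\|\hat w_t-w_t\|\le1/4$ is at most $1+128n\sqrt d$ for FRoTS and at most $1+46\sqrt{nd}$ for LRoTS.*

To recover half of these tasks, FRoTS needs $n$ of order $\sqrt d$ and LRoTS needs $n$ of order $d$. Theorem 2, with $\kappa=2$, recovers all of them from $\mathrm{polylog}(d)$ samples each.

## Applications and Extensions

**Spatial smoothness.** M. Zhou et al. (2023) suggest a spatial version of RoTS. Let the tasks be the vertices of any known connected graph. Let $r$ be the sum of $\|p_t-p_u\|_0$ over the edges, plus $\|p_{t_0}\|_0$ at one vertex $t_0$. Following Padilla et al. (2018), order the vertices by depth-first search from $t_0$. The search crosses each edge of its tree at most twice, so the ordered sequence has at most $2r$ changes. Corollary 1 and Theorem 3 therefore hold on every connected graph, with $2r$ in place of $r$.

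**One sample per time point.** Merge runs of $n$ consecutive time points, where $n$ satisfies (6) with $\kappa=1$. Treat a run as an outlier if it contains a change or a corrupted response. By Corollary 1, a noiseless stream with one sample per step is recovered at all but $\mathrm{polylog}(dm)\,(1+c+r)$ times.

## Conclusion

For independent isotropic sub-Gaussian designs, the number of samples needed per task is governed by the average rate of change. For any fixed fraction of outlier tasks below one half, an efficient algorithm needs only a polylogarithmic factor more, and gives up about two tasks per outlier.

The result is theoretical. The exponent in $\Gamma$ is large, and we report no experiments. DRoTS deletes some clean tasks, so it does not identify the outliers exactly. We do not treat corrupted designs, or one design shared by all tasks, and Theorem 4 concerns noiseless data. Whether a single convex program can give the same guarantees remains open.

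## Appendix

We use Bernstein's inequality in the following form (Vershynin 2018, Theorem 2.8.1). For at most $N$ independent centred variables $Z_i$ with $\|Z_i\|_{\psi_1}\le b$, and an absolute $c'>0$,
$$
\mathbb P\Big(\Big|\sum_i Z_i\Big|>Nbx\Big)\le2e^{-c'N\min(x,x^2)} .
$$
The $\psi_1$-norm of a product is at most the product of the $\psi_2$-norms.

### Three Properties of the Norm

Call a set $\mathcal C$ *dense* if every block $I$ that meets it satisfies $|\mathcal C\cap I|\ge\gamma|I|$.

**Lemma 1 (extension).** *Let $\mathcal C$ be dense. Suppose $\|h_t-h_u\|_0\le k\rho(t,u)$ and $\|h_t\|_0\le kM$ for $t,u\in\mathcal C$. Then $h$ extends to $\mathbb N_m$ with $\|h\|_\star\le L\|h\|_{\mathcal C}/\sqrt\eta$.*

*Proof.* If $\mathcal C$ is empty, take $h=0$. Otherwise, in each block that meets $\mathcal C$, mark a task of $\mathcal C$ with the least $\|h_u\|$. Let $\pi(t)$ be the marked task of the lowest block that contains $t$ and meets $\mathcal C$. Then $\pi(t)=t$ on $\mathcal C$. Set $h_t=h_{\pi(t)}$.

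Let $J$ be the lowest block containing $t$ and $u$. If $J$ meets $\mathcal C$, it contains $\pi(t)$ and $\pi(u)$. If it does not, then $\pi(t)=\pi(u)$. So the sparsity bounds hold for all tasks, and $g_t=\|h_t\|$ is an envelope by Cauchy–Schwarz. Finally,
$$
\|g\|^2\le\sum_{I\text{ meets }\mathcal C}|I|\min_{u\in\mathcal C\cap I}\|h_u\|^2\le\frac L\gamma\|h\|_{\mathcal C}^2.\qquad\square
$$

Let $\mathrm{clip}_\tau$ project each coordinate onto $[-\tau,\tau]$. For $a>0$, define $\Pi_ax=\mathrm{clip}_{\tau(x)}x$. Here $\tau(x)=\infty$ if $\|x\|\le a$, and otherwise $\tau(x)$ is the unique value for which $\|\Pi_ax\|=a$.

**Lemma 2 (truncation).** *Applied to each task, $\Pi_a$ satisfies $\|\Pi_ah\|_\star\le2\|h\|_\star$. Moreover, for every vector $x$,*
$$\|x-\eta\Pi_ax\|^2\le(1-\eta)^2a^2+(\|x\|^2-a^2)_+.\tag{8}$$

*Proof.* We first show that $\|\Pi_ax-\Pi_ay\|_1\le2\|x-y\|_1$. We may assume that $\tau:=\tau(y)\le\tau(x)$ and $\tau<\infty$. Let $x'=\mathrm{clip}_\tau x$, so that $\|x'-\Pi_ay\|_1\le\|x-y\|_1$. Wherever $\Pi_ax$ and $x'$ differ, they have the same sign, $x'$ has magnitude $\tau$, and $\Pi_ax$ has larger magnitude. Hence
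$$
2\tau\|\Pi_ax-x'\|_1\le\|\Pi_ax\|^2-\|x'\|^2\le\|\Pi_ay\|^2-\|x'\|^2\le2\tau\|\Pi_ay-x'\|_1 .
$$
The triangle inequality gives the claim. Clipping increases neither $\|\cdot\|$ nor $\|\cdot\|_1$, so twice an envelope of $h$ is an envelope of $\Pi_ah$.

Inequality (8) is immediate if $\|x\|\le a$. Otherwise, expand the square and use $\langle x,\Pi_ax\rangle\ge\|\Pi_ax\|^2=a^2$. $\square$

**Lemma 3 (isometry on all subsets).** *Let Assumption 1 hold and $n\ge C_\psi L^5\varepsilon^{-4}k\ln(2dm/\delta)$. With probability at least $1-\delta$,*
$$\big|\|Ah\|_U-\|h\|_U\big|\le\varepsilon\|h\|_\star\quad\text{for all }h\text{ and all }U\subseteq\mathbb N_m.\tag{9}$$

*Proof.* Put $Q_t=A_t^\top A_t-I_d$ and $\varepsilon_0=\varepsilon^2/(71L^{5/2})$.

*Step 1: a basic event.* Take a family $\mathcal J$ of $j$ blocks of a common length $\ell$, and let $N=j\ell$. We claim that
$$
\Big|\sum_{J\in\mathcal J}\sum_{t\in U\cap J}x^\top Q_t\phi_J\Big|\le\varepsilon_0N\tag{10}
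$$
for all such families, all $U$, all $kN$-sparse $x$ and all $k\ell$-sparse $\phi_J$ of norm at most one.

For fixed choices, $n$ times the sum is a sum of at most $nN$ independent centred variables with $\psi_1$-norm at most $C_\psi$. So the left side exceeds $\varepsilon_0N/2$ with probability at most $2\exp(-\varepsilon_0^2nN/C_\psi)$.

For fixed supports, the sum is bilinear in $x$ and $(\phi_J)$. Its supremum is thus at most twice its maximum over $1/4$-nets of the unit balls. For given $\ell$ and $j$, there are at most $m^j2^Nd^{2kN}9^{2kN}$ choices of family, relevant part of $U$, supports and net points. There are at most $Lm$ pairs $(\ell,j)$. A union bound proves (10) with probability at least $1-\delta$.

*Step 2: one block against a lower level.* Fix a block $I$ and a $k\ell(I)$-sparse $x$ with $\|x\|\le1$. For the blocks $J$ of length $\ell\le\ell(I)$ at or below $I$, put
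$$\xi_J=\Big|\sum_{t\in U\cap J}x^\top Q_t\phi_J\Big|.$$
For $N=j\ell\le\ell(I)$, split $x$ into at most $2\ell(I)/N$ disjointly supported $kN$-sparse pieces. Their norms sum to at most $\sqrt{2\ell(I)/N}$. Apply (10) to each piece, with suitable signs on the $\phi_J$. The $j$ largest $\xi_J$ then sum to at most $\varepsilon_0\sqrt{2j\ell\,\ell(I)}$. So the $j$-th largest is at most $\varepsilon_0\sqrt{2\ell\,\ell(I)/j}$. Since $1+\ln m\le L$,
$$\sum_J\xi_J^2\le2\varepsilon_0^2L\,\ell\,\ell(I).\tag{11}$$

*Step 3: decomposition of $h$.* Let $g$ be an optimal envelope of $h$. Let $u_I$ minimize $g$ on $I$, and put $g_I=g_{u_I}$. On each level, $\sum_I\ell(I)g_I^2\le2\|g\|^2$.

Put $f_I=h_{u_I}-h_{u_{I^+}}$, subtracting zero at the root. Then $h_t=\sum_{I\ni t}f_I$. By (2),
$$\|f_I\|\le2g_I,\qquad\|f_I\|_1\le2g_I\sqrt{2k\ell(I)}.$$
As in Candès, Romberg, and Tao (2006), sort the entries of $f_I$ by magnitude and cut them into pieces of size $k\ell(I)$. The norms of the pieces sum to at most $\|f_I\|+\|f_I\|_1/\sqrt{k\ell(I)}\le5g_I$. Thus $f_I$ is $5g_I$ times a convex combination of $k\ell(I)$-sparse vectors of norm at most one.

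Expand $\sum_{t\in U}h_t^\top Q_th_t$ over the $L^2$ ordered pairs of levels. In a given pair, let $I$ range over the higher level and $J$ over the lower. By bilinearity, (11) and two applications of Cauchy–Schwarz, the pair contributes at most
$$
25\varepsilon_0\sqrt{2L}\sum_I\sqrt{\ell(I)}\,g_I\Big(\sum_{J\subseteq I}\ell(J)g_J^2\Big)^{1/2}\le50\varepsilon_0\sqrt{2L}\,\|g\|^2
$$
in absolute value. Therefore $|\|Ah\|_U^2-\|h\|_U^2|\le\varepsilon^2\|h\|_\star^2$, which implies (9). $\square$

### Proof of Theorem 1

Every abandoned pass deletes a task, and every completed pass divides $E$ by $4$. This bounds the number of passes. A descent either abandons the pass or finishes at least one pending task, so a pass has at most $m$ descents. By (2), problem (4) is a second-order cone program of polynomial size.

At step $i$ of a descent we have $|U_i|\ge\eta^{2i}|U_0|$ and $a^2|U_0|\ge\lambda^2E$. Hence
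$$\vartheta a_i\sqrt{|U_i|}\ge\chi\sqrt E=2\varepsilon B_K,\tag{12}$$
which gives the claim about accuracy. $\square$

### Proof of Theorem 2

By (3), $\ln(1/\varepsilon)=O(\eta^{-2}\ln(1/\eta)\ln(L/\eta))$. We can therefore choose $c_0$ so that $\Gamma\ge5L^5\varepsilon^{-4}$. This also gives $\Gamma\ge2/\chi$ and $\Gamma\ge L^2\eta^{-5/2}$. By (6), property (9) holds with probability at least $1-\delta$. The rest of the proof is deterministic. The running time follows from Theorem 1, because $K$ and $1/\varepsilon$ are at most $n$.

Fix an explanation $(S,w)$. For the analysis only, we maintain a *core* $\mathcal C\subseteq S\cap T$, which starts as $S$. Deleted tasks leave the core. At the start and after every deletion, we also repeat the following rule for as long as it applies: if a block has $0<|\mathcal C\cap I|<\gamma|I|$, remove $\mathcal C\cap I$ from the core. We call these tasks *demoted*. Thus the core is dense during every pass.

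We show that the following invariant holds between passes:

- $\hat p_t=\sum_{I\ni t}\theta_I$ with $\|\theta_I\|_0\le2\kappa\ell(I)$;
- $\|w-\hat p\|_{\mathcal C}^2\le E$.

The first property holds by (5). Summing a geometric series, it gives $\|\hat p_t-\hat p_u\|_0\le4\kappa\rho(t,u)$ and $\|\hat p_t\|_0\le4\kappa M$. So Lemma 1 applies to $w-\hat p$.

Initially $\hat p=0$. Lemma 1 and (9) give $\|w\|_{\mathcal C}\le\|z\|+\nu+\frac12\|w\|_{\mathcal C}$, so the second property holds. It persists when the core shrinks.

Now consider a pass, and put $\zeta=\chi\sqrt E$. Then $\nu\le\zeta/2$ and $\varepsilon B_K=\zeta/2$. Suppose that $h=w-v$ on $\mathcal C$ for some sequence $v$, and that $\|h\|_\star\le B_K$. By (9),
$$\big|\|z-Av\|_V-\|h\|_V\big|\le\zeta\qquad(V\subseteq\mathcal C).\tag{13}$$
By Lemma 1, $w-\hat p$ has an extension $h^{(0)}$ with $\|h^{(0)}\|_\star\le B_0$. Within a descent, put $h^{(i)}=h^{(0)}-(v^{(i)}-\hat p)$. Then $h^{(i)}=w-v^{(i)}$ on $\mathcal C$, and $\|h^{(i)}\|_\star\le B_i$.

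**Lemma 4 (improvement test).** *If $|U_i\setminus\mathcal C|\le(1/2-\eta)|U_i|$, then $U_i$ is not deleted.*

*Proof.* Write $U,a,h$ for $U_i,a_i,h^{(i)}$. Let $V=U\cap\mathcal C$ and $\bar a=a\sqrt{|U|}$. Every task in $U$ has residual at most $a$ under $v^{(i)}$. By (12), $\zeta\le\vartheta\bar a$.

By Lemma 2, $\Delta^*=\eta\Pi_ah$ is feasible in (4), and $\|h-\Delta^*\|_\star\le B_K$. Put $v^*=v^{(i)}+\Delta^*$.

Let $V'=\{t\in V:\|h_t\|>a\}$. By (13), $\|h\|_{V'}\le a\sqrt{|V'|}+\zeta$. It follows that $\sum_{t\in V}(\|h_t\|^2-a^2)_+\le3\vartheta\bar a^2$. Then (8) and (13) give
$$\|z-Av^*\|_V\le(1-\eta)a\sqrt{|V|}+(\sqrt{3\vartheta}+\vartheta)\bar a.$$
On the other tasks we use only $\|\Delta^*_t\|\le\eta a$ and (9):
$$\|z-Av^*\|_{U\setminus V}\le(1+\eta)a\sqrt{|U\setminus V|}+\vartheta\bar a.$$
The hypothesis gives
$$(1-\eta)^2|V|+(1+\eta)^2|U\setminus V|\le(1-3\eta^2)|U|.$$
Adding the error of the solver, and using $\sqrt{3\vartheta}+3\vartheta\le\eta^2/2$, we obtain
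$$
\|z-Av^{(i+1)}\|_U\le\big(\sqrt{1-3\eta^2}+\sqrt{3\vartheta}+3\vartheta\big)\bar a\le\sqrt{1-2\eta^2}\,\bar a .
$$
Hence $(1-\eta^2)|U\setminus U_{i+1}|\le(1-2\eta^2)|U|$, so $|U_{i+1}|\ge\eta^2|U|$. $\square$

**Lemma 5 (refinement).** *A completed refinement satisfies $\|v-w\|_{\mathcal C}^2\le\lambda E$.*

*Proof.* By (13), $\|z-A\hat p\|_{\mathcal C}\le2\sqrt E$. So the squared levels of the core tasks sum to at most $16E$. The number of levels with $\lambda^2E/m\le a^2\le16E$ is at most
$$\Lambda=3+L/2+\log_2(1/\lambda).$$

A finished group $G$ at level $a$ has residuals at most $q^Ka$. By (13),
$$\|v-w\|^2_{G\cap\mathcal C}\le2q^{2K}a^2|G\cap\mathcal C|+2\zeta^2.$$
Each group takes at least a fraction $\eta^{2K}$ of its pending set. A level therefore produces at most $1+\eta^{-2K}\ln m\le L\eta^{-2K}$ groups. Only the $\Lambda$ levels above can produce groups that meet $\mathcal C$. Since $q^{2K}\le\lambda/64$, all groups together contribute at most
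$$32q^{2K}E+2\Lambda L\eta^{-2K}\zeta^2\le\lambda E/2+\Lambda\lambda^2E.$$

The other core tasks keep $v_t=\hat p_t$. Their squared residuals sum to at most $\lambda^2E$ on each of the $\Lambda$ levels, and to at most $\lambda^2E$ on all lower levels together. By (13), they contribute at most $2(\Lambda+1)\lambda^2E+2\zeta^2\le(2\Lambda+4)\lambda^2E$.

Finally, $\lambda\le1/(512L^3)$ implies $(3\Lambda+4)\lambda\le1/2$. $\square$

**Lemma 6 (merge).** *At least a fraction $1/2-\eta$ of any set deleted by the merge lies outside $\mathcal C$. If nothing is deleted, the new estimate satisfies $\|\hat p-w\|^2_{\mathcal C}\le E/4$.*

*Proof.* For $t,u\in\mathcal C$, (1) gives $D(t,u)\le\|v_t-w_t\|+\|v_u-w_u\|$. By Lemma 5, the values $D^2$ of the matched pairs inside $\mathcal C$ sum to at most $2\lambda E$. If $iD_i^2>2\lambda E/\eta$, fewer than $\eta i$ of the first $i$ pairs lie inside $\mathcal C$. So at least $(1-\eta)i$ of the $2i$ deleted tasks lie outside it.

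If nothing is deleted, then
$$\|\omega\|^2=2\sum_iD_i^2\le4\lambda LE/\eta.$$
Also $D(t,u)\le\max(\omega_t,\omega_u)$, since both tasks were available when the first of them was matched.

Fix $t\in\mathcal C$. For a non-root block $I\ni t$, we have $\omega_{t_{I^+}}\le\omega_{t_I}\le\omega_t$ and $\rho(t_I,t_{I^+})\le2\ell(I)$. So the thresholding in (5) makes an error of at most $\omega_t$. At the root, write
$$v_{t_I}=(v_{t_I}-v_t)+(v_t-w_t)+w_t.$$
This vector is within $\omega_t+\|v_t-w_t\|$ of a $2\kappa M$-sparse vector.

Without thresholding, the sum in (5) would telescope to $v_t$. Thus $\|\hat p_t-w_t\|\le L\omega_t+2\|v_t-w_t\|$, and
$$\|\hat p-w\|_{\mathcal C}\le2\sqrt{\lambda L^3E/\eta}+2\sqrt{\lambda E}\le\sqrt E/2.\qquad\square$$

This establishes the invariant. At termination $\sqrt E<2\nu/\chi\le\Gamma\nu$, which is the error bound in (7).

It remains to count. Let $n_1$ be the number of deleted tasks, $n_2$ the final size of $T\setminus\mathcal C$, and $n_3$ the number of demoted tasks. A surviving task outside the core either lies outside $S$ or has been demoted. Lemmas 4 and 6 therefore give
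$$(1/2-\eta)n_1+n_2\le m-|S|+n_3.$$

Each block causes at most one demotion, of fewer than $\gamma|I|$ tasks, and is then disjoint from the core. The complement of the final core has $n_1+n_2$ tasks, and blocks on one level are disjoint. Hence
$$n_3\le\gamma L(n_1+n_2)=\eta(n_1+n_2).$$
Combining the two bounds gives $(1-4\eta)(n_1+2n_2)\le2(m-|S|)$. This is the first bound in (7). $\square$

### Proof of Corollary 1

We use a discrete form of the rising sun lemma of F. Riesz.

**Lemma 7.** *If a sequence has at most $r$ changes between consecutive terms, one can remove at most $r/\kappa$ tasks so that the rest satisfy $\|p_t-p_u\|_0\le\kappa|t-u|$.*

*Proof.* Remove $t$ if $s_{u+1}+\dots+s_t>\kappa(t-u)$ for some task $u<t$. To count the removed tasks, take the last one and its interval $(u,t]$, and repeat among the tasks up to $u$. These intervals are disjoint and cover the removed tasks. Each has length less than $1/\kappa$ times its number of changes. $\square$

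If $r>\kappa m$, the corollary holds with $\mathcal C=\emptyset$. Otherwise $\|p_t\|_0\le r\le\kappa m$. Removing the outliers and the tasks of Lemma 7 leaves an explanation with $m-|S|\le c+r/\kappa$. Apply Theorem 2. $\square$

### Proof of Theorem 3

Split each task into three parts of $n$ samples. We mark the second and third parts by one and two primes.

*First part.* Run DRoTS with $\nu^2=2\sigma^2m$. This bounds the noise with probability at least $1-\delta$. Put $h=w-\hat p$ and $a^2=2\Gamma^2\sigma^2/\eta$. Let $G=\{t\in\mathcal C:\|h_t\|\le a\}$. By Corollary 1 and Markov's inequality,
$$m-|G|\le2c/(1-4\eta)+5\eta m.$$

*Second part.* Let $F=\{t:\|z'_t-A'_t\hat p_t\|\le2a\}$. Condition on the first part. By Bernstein's inequality, with probability at least $1-\delta$, each of these squared residuals is within a factor $2$ of $\|h_t\|^2+\sigma^2$. Then $G\subseteq F$, and $\|h_t\|\le3a$ on $F$.

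*Third part.* For each block $I$ that meets $F$, let $\hat\mu_I$ be the average of $A_t''^\top(z_t''-A_t''\hat p_t)$ over $F\cap I$. Given the first two parts, its mean $\mu_I$ is the average of $h_t$ over $F\cap I$. By Bernstein's inequality, with probability at least $1-\delta$, all these blocks satisfy
$$\|\hat\mu_I-\mu_I\|_\infty\le\frac{\tau_I}2,\qquad\tau_I=C_\psi a\sqrt{\frac{\ln(2dm/\delta)}{n|F\cap I|}}.$$

For $t\in F$, output
$$\hat w_t=\hat p_t+\sum_{I\ni t}\mathrm{soft}_{\tau_I}(\hat\mu_I-\hat\mu_{I^+}),$$
where $\mathrm{soft}$ is coordinatewise soft thresholding and zero is subtracted at the root. For $t\notin F$, output $\hat p_t$.

For $t\in F$ we have $h_t=\sum_{I\ni t}(\mu_I-\mu_{I^+})$. Since $\tau_{I^+}\le\tau_I$, each thresholded coordinate lies between zero and its target, and within $2\tau_I$ of the target (Donoho 1995). So a target that is within $\beta$ of an $s$-sparse vector is estimated with error at most $2\tau_I\sqrt s+\beta$.

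Discard from $G$ the tasks lying in a block $I$ of one of three kinds:

1. $|G\cap I|<\gamma|I|$;
2. $I$ contains more than $c|I|/(\eta m)$ outliers;
3. $\sum_{u\in I}s_u>\kappa|I|$.

Each kind costs at most $\eta m$ tasks. For the first kind, sum over the levels. For the others, sum over the maximal such blocks.

Fix a remaining task $t$ and a block $I\ni t$. Let $\mu_I^\circ$ be the average of $h_u$ over the non-outliers of $F\cap I$. Then
$$\|\mu_I-\mu_I^\circ\|\le\frac{6ac}{\eta\gamma m}.$$
On non-outliers, $h=p-\hat p$. By (5), the sequence $p-\hat p$ varies on $I$ in at most $\kappa|I|+2\kappa(L-1)\ell(I)\le2L\kappa\ell(I)$ coordinates. Applying this to $I^+$ shows that $\mu^\circ_I-\mu^\circ_{I^+}$ is $8L\kappa|I|$-sparse. The same holds at the root, since $p-\hat p$ has at most $\kappa m+2L\kappa M$ nonzero rows. Hence
$$
\|\hat w_t-w_t\|\le\sum_{I\ni t}\Big(2\tau_I\sqrt{8L\kappa|I|}+\frac{12ac}{\eta\gamma m}\Big).
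$$
The theorem follows from $|F\cap I|\ge\gamma|I|$ and $\Gamma\ge L^2\eta^{-5/2}$. $\square$

### Proof of Theorem 4

**(a)** Let $N_0$ be the largest power of two with $N_0\le m$ and $\kappa N_0<d$. If $\kappa\ge d$, let $N_0=1$. Since $\kappa^*\le\kappa$, the last $N$ tasks have at most $\kappa N$ changes for each $N\le N_0$. Also
$$\|p_m\|_0\le\min(d,\kappa m)\le2\kappa N_0.$$

We use the windows formed by the last $N=N_0,N_0/2,\dots,1$ tasks. Put $\kappa'=\lceil\kappa/\eta\rceil$ and $\Gamma=\Gamma(d)$. By a union bound, with probability at least $1-\delta$, the event of Theorem 2 holds on all these windows with parameter $\kappa'$. Applying (9) to sequences supported on one task gives $\|A_t\|_{\rm op}\le2\sqrt d$ there.

At the start of stage $N$, we hold a vector $x$ and a number $\beta>0$ with the following property:

> $x$ is within $\beta$ of a vector $x^\circ$ with $\|p_m-x^\circ\|_0\le2\kappa N$.

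Initially we take $x=x^\circ=0$ and any $\beta>0$.

Run DRoTS on the window with responses $z_t-A_tx$ and $\nu=2d\beta$. The vectors $w_t=p_t-x^\circ$ are $3\kappa N$-sparse. On the non-outliers, their total residual is at most $2\sqrt{dN}\beta\le\nu$. By Lemma 7, they give a $(\kappa',\nu)$-explanation that omits at most $(1/2-3\eta)N$ tasks. The right side of the first bound in (7) is then less than $N$. So $\mathcal C$ is a strict majority of $T$.

Add to $x$ the coordinatewise median of $(\hat p_t)_{t\in T}$. Each coordinate of the median lies between two values taken on $\mathcal C$. On the coordinates where $p$ is constant over the window, the new $x$ is therefore within $\beta+\Gamma\nu\le3d\Gamma\beta$ of $p_m$ in Euclidean norm. At most $\kappa N$ coordinates are not constant. So the property holds for $N/2$, with $3d\Gamma\beta$ in place of $\beta$.

When $N=1$, every coordinate is constant over the window. Starting from $\beta=\alpha(3d\Gamma)^{-1-\log_2d}$ thus gives final error at most $\alpha$.

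The median has norm at most $\|\hat p\|_{\mathcal C}\le\|w\|_{\mathcal C}+\Gamma\nu$. As in the proof of Theorem 2, $\|w\|_{\mathcal C}$ is at most twice the sum of $\nu$ and the norm of the current responses. So that sum grows by at most a polynomial factor per stage, and the running time is as claimed.

**(b)** For some $N$, both $d$ and $s_{m-N+1}+\dots+s_m$ exceed $nN$. Choose $nN+1$ distinct coordinates. Assign each to one of the last $N$ times, with at most $s_t$ assigned to time $t$. Let each be zero before its time and constant from then on, and let all other coordinates be zero.

Requiring all responses to vanish imposes $nN$ linear equations on $nN+1$ values. A nonzero solution has $p_m\ne0$, and all its multiples produce the same data.

**(c)** Choose an $(n+1)$-sparse $x\ne0$ with $A_mx=0$. Let $z_t=A_tx$ when $m-t$ is odd, and $z_t=0$ otherwise. These data have two descriptions:

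- $p_t\equiv0$, with outliers $m-1,m-3,\dots$;
- $p_t\equiv x$, with outliers $m-2,m-4,\dots$.

In both, at most $N/2$ of the last $N$ tasks are outliers, and $\kappa^*\le(n+1)/m\le1$. The norm of $x$ is arbitrary. $\square$

### Proof of Proposition 1

Cut the tasks into at most $8n+1$ runs of at most $\lfloor d/(4n)\rfloor$ consecutive tasks. Each run has $N\le d/4$ samples.

The smallest singular value of an $N\times d$ standard Gaussian matrix is below $\sqrt d-\sqrt N-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001). Together with chi-square concentration, this shows that the following hold with the stated probability.

- In each run, the stacked design has smallest singular value at least $\sqrt d/4$, and the responses have norm at most $\sqrt d$.
- For all $t\ne u$, the vector $e_t-e_u$ has distance at least $1$ from the column space of $[X_t,X_u]$. This space is a uniformly random subspace of dimension at most $d/4$.

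By the first property, each run is fitted exactly by one vector of norm at most $4$. This gives a feasible point with zero loss, $R=0$, and at most $8n$ jumps, each of norm at most $8$. Comparing objectives, every minimizer has $\Omega(\hat P)\le64n\sqrt d$ for FRoTS and $\Omega(\hat P)\le512n$ for LRoTS. So the path length $\sum_t\|\hat p_{t+1}-\hat p_t\|$ is at most $64n\sqrt d$ and $\sqrt{512nd}$, respectively.

Each $\hat r_t$ lies in the column space of $X_t$. Otherwise, projecting it there would keep the loss and reduce the penalty. If tasks $t\ne u$ both have error at most $1/4$, the second property then gives $\|\hat p_t-\hat p_u\|\ge1/2$. The number of such tasks is therefore at most one plus twice the path length. $\square$
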